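\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\def\C{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Adaptive Top-K in SGD: A Short Convergence Proof and the Exact Stepsize Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Top-K sparsification lowers the communication cost of distributed stochastic gradient descent (SGD). Ruan, Yan, Xiao, Song and Xu stated a convergence bound for time-varying sparsity levels and all stepsizes $\eta\le 1/L$, where $L$ is the smoothness constant. This paper derives their bound from one application of Young's inequality, without estimating the compression bias. With $M$ workers, the proof gives exactly their constants whenever $\eta L\le 1-1/M$. We show that the bound is false for every larger value of $\eta L\le1$, so the original statement cannot be proved in full and our range is the largest possible. For the remaining stepsizes, the same proof gives the bound with the sparsity levels multiplied by a factor of at least $M/(M+1)$. Like the original analysis, these results concern compression of the averaged gradient. For compression at the workers, we give a counterexample and a corrected bound.
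\end{abstract}

\section{Introduction}

When many devices train one model, exchanging gradients can take longer than computing them. Top-K sparsification shortens each message to its largest entries. Since the number of entries may change between rounds, it is useful to know how a schedule of sparsity levels affects the final loss.

Ruan et al.~\cite[Theorem~1]{ruan} address this question for smooth losses with the Polyak-{\L}ojasiewicz (PL) property, and base their AdapTop-K schedule on the resulting bound. Their proof writes the compressed gradient as the true gradient plus noise plus bias. It then splits the second moment, completes a square and estimates the bias. The split omits the correlation between noise and bias. This correlation need not vanish, because the noise influences which entries are kept.

In this paper, we avoid the decomposition. The Top-K step is an orthogonal projection of the stochastic gradient, so it lowers the loss by a multiple of its own squared length, up to one inner product with the noise. Young's inequality controls that product for every outcome of the sampling. The independence of the workers, which is assumed in~\cite{ruan}, then yields the stated constants.

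The results are the following.

$\bullet$ We give a short, self-contained proof of the bound of~\cite{ruan} for $\eta L\le1-1/M$. The same lines prove a slightly weaker bound for all other $\eta\le1/L$ (Theorem~\ref{thm:main}).

$\bullet$ We show that some weakening is unavoidable: for each $M$ and each $\eta L\in(1-1/M,1]$, the original bound fails on a quadratic loss (Theorem~\ref{thm:sharp}).

$\bullet$ We recover the original bound for all $\eta\le1/L$ when the omitted correlation is nonpositive (Corollary~\ref{cor:general}), and we treat compression at the workers (Corollary~\ref{cor:worker}).

\section{Related Work}

Analyses of Top-K without error feedback often begin with exact gradients. The basic contraction estimate appears in Stich et al.~\cite{stich}. Beznosikov et al.~\cite{bez} prove linear convergence from the relations in Eq.~\eqref{eq:topk} below, and our argument reduces to theirs when there is no noise. They also show that compression at the workers can cause divergence. A second line of work studies general biased oracles~\cite{ajalloeian,zoo}. The proof in~\cite{ruan} follows Ajalloeian and Stich~\cite{ajalloeian}, whose bias is a function of the iterate alone and is therefore uncorrelated with the noise. The error made by Top-K on a noisy gradient is not of that form.

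The tools used here are standard. Absorbing a noise term into the squared step length is familiar from stochastic composite optimization~\cite{lan}, and the PL recursion is as in Karimi et al.~\cite{karimi}. For proximal SGD, Condat and Richt\'arik~\cite{condat} observe that noise can increase the expected loss to first order in its amplitude, and they also work with a pointwise inequality. Our counterexamples rest on a similar effect. The contribution of this paper is to obtain the bound of~\cite{ruan} by these means and to determine the stepsizes for which it is true. We know of no earlier valid proof or correction of that bound.

\section{System Model}

We use the notation of~\cite{ruan}. Worker $i\in\{1,\dots,M\}$ has the loss $f^i(\w)=\E_{\xi}[l^i(\w;\xi)]$ on $\R^d$. The global loss $F=\frac1M\sum_if^i$ is nonconstant and has minimum value $F^*$. In round $t$, worker $i$ draws a fresh sample $\xi_t^i$ and computes $\g_t^i=\nabla l^i(\w_t;\xi_t^i)$. The averaged gradient and its noise are
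\begin{equation*}
\g_t=\frac1M\sum_{i=1}^M\g_t^i,\qquad \m_t=\g_t-\nabla F(\w_t).
\end{equation*}

The operator $\C_j$ retains $j$ entries of largest magnitude and replaces the others by zero. Fix levels $k_0,\dots,k_{T-1}\in\{0,\dots,d\}$ and a budget $K$ with $\sum_tk_t\le K$. Put $k=K/T\in(0,d]$ and $n_t=k_t-k$.

Compression can be applied at two places. The algorithm of~\cite{ruan} compresses at the workers:
\begin{equation}\label{eq:worker}
\w_{t+1}=\w_t-\frac{\eta}{M}\sum_{i=1}^M\C_{k_t}[\g_t^i].
\end{equation}
Its analysis \cite[Eqs.~(8)--(12)]{ruan} treats the update as a single compression of the average:
\begin{equation}\label{eq:update}
\w_{t+1}=\w_t-\eta\,\C_{k_t}[\g_t].
\end{equation}
These agree for $M=1$ but differ in general. Our two theorems concern Eq.~\eqref{eq:update}. Section~\ref{sec:other} covers Eq.~\eqref{eq:worker}, as well as any aggregate operator with the contraction property used in~\cite{ruan}.

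\section{Proposed Analysis}

We first state the bound and its range of validity, and then turn to the other update rules.

\subsection{Convergence Analysis}

The three assumptions are those of~\cite{ruan}.

\begin{assumption}\label{ass:1}(Smoothness). For all $\x,\y\in\R^d$,
\begin{equation*}
F(\x)\le F(\y)+\langle\nabla F(\y),\x-\y\rangle+\tfrac L2\|\x-\y\|^2.
\end{equation*}
\end{assumption}

\begin{assumption}\label{ass:2}(PL Condition). For some $\mu>0$ and all $\w\in\R^d$,
\begin{equation*}
\|\nabla F(\w)\|^2\ge2\mu(F(\w)-F^*).
\end{equation*}
\end{assumption}

\begin{assumption}\label{ass:3}(Sampling). Conditionally on the past, $\g_t^1,\dots,\g_t^M$ are independent, with
\begin{equation*}
\E[\g_t^i]=\nabla f^i(\w_t),\qquad \E\|\g_t^i-\nabla f^i(\w_t)\|^2\le\sigma^2.
\end{equation*}
\end{assumption}

Taking $\x=\y-\nabla F(\y)/L$ gives $\|\nabla F\|^2\le2L(F-F^*)$, and hence $\mu\le L$. Since $\m_t$ is an average of $M$ conditionally independent centered vectors,
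\begin{equation}\label{eq:noise}
\begin{aligned}
\E\|\g_t\|^2&=\E\|\nabla F(\w_t)\|^2+\E\|\m_t\|^2,\\
\E\|\m_t\|^2&\le\sigma^2/M.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:main}(Convergence Bound). Let Assumptions~\ref{ass:1}--\ref{ass:3} hold and let $0<\eta\le1/L$. Set
\begin{equation*}
\theta=\min\Big\{1,\;2-\eta L-\frac1{1+M\eta L}\Big\},\quad B=1-\frac{\theta\eta\mu k}{d}.
\end{equation*}
Then the iterates of Eq.~\eqref{eq:update} satisfy
\begin{equation}\label{eq:bound}
\begin{aligned}
\E[F(\w_T)]-F^*\le{}&B^T[F(\w_0)-F^*]\\
&+\frac{d\sigma^2}{2\theta k\mu}\Big(1-\frac{\theta k}d+\eta L\Big)(1-B^T)\\
&-\sum_{t=0}^{T-1}\frac{\theta\eta n_t}{2d}\,\E\|\g_t\|^2\,B^{T-1-t}.
\end{aligned}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:main}. It uses none of the results below, which are proved after it.
\end{IEEEproof}

With $\theta=1$, Eq.~\eqref{eq:bound} is the bound of \cite[Theorem~1]{ruan}, term for term. That paper prints $\|\g_t\|^2$ in the last sum, which we read as an expectation because the left side is deterministic. The identity
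\begin{equation*}
2-\eta L-\frac1{1+M\eta L}=1+\frac{\eta L\,(M-1-M\eta L)}{1+M\eta L}
\end{equation*}
shows that \emph{$\theta=1$ exactly when $\eta L\le1-1/M$}, and that $\theta\ge M/(M+1)$ always. For example, with eight workers the original bound holds up to $\eta=7/(8L)$, and $\theta\ge8/9$ beyond that point. No argument can extend the range in which $\theta=1$.

\begin{theorem}\label{thm:sharp}(Exactness of the Stepsize Range). Let $M\ge1$ and $1-1/M<\eta\le1$. There is an instance of Assumptions~\ref{ass:1}--\ref{ass:3}, with $f^i(\w)=\frac12\|\w\|^2$, $L=\mu=1$ and $\sum_tk_t=K$, on which Eq.~\eqref{eq:update} violates Eq.~\eqref{eq:bound} with $\theta=1$.
\end{theorem}

In particular, for one worker the original bound has a counterexample at every positive stepsize $\eta\le1/L$.

\subsection{Other Update Rules}\label{sec:other}

The proof in~\cite{ruan} uses only a contraction property of the compressor, together with the unstated condition that the bias is not positively correlated with the noise. Under these two conditions, our method covers every $\eta\le1/L$.

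\begin{corollary}\label{cor:general}(Contractive Aggregation). In Theorem~\ref{thm:main}, replace $\C_{k_t}[\g_t]$ by any $\g_t+\vb_t$ with $\|\vb_t\|^2\le(1-k_t/d)\|\g_t\|^2$. Then Eq.~\eqref{eq:bound} holds with $\theta=1$ if either $\eta L\le1-1/M$, or $\E\langle\m_t,\vb_t\rangle\le0$ for all $t$.
\end{corollary}

Compression at the workers need not have this contraction property. It requires a term measuring how much the local losses differ.

\begin{corollary}\label{cor:worker}(Compression at the Workers). In addition to the hypotheses of Theorem~\ref{thm:main}, suppose that $\frac1M\sum_i\|\nabla f^i-\nabla F\|^2\le\zeta^2$ everywhere. Then the iterates of Eq.~\eqref{eq:worker} satisfy Eq.~\eqref{eq:bound} with $\theta=1-(\eta L)^2/(1+\eta L)$, with $\sigma^2+\zeta^2$ in place of $\sigma^2$, and with $\frac1M\sum_i\E\|\g_t^i\|^2$ in place of $\E\|\g_t\|^2$.
\end{corollary}

\section{Evaluation}

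We evaluate the original bound on two instances that can be checked by hand. Both have $d=2$, $F(\w)=\frac12\|\w\|^2$, $L=\mu=1$ and $k_t=k=1$. Thus $n_t=0$, and the reading of the last sum in Eq.~\eqref{eq:bound} plays no role.

The first instance shows the effect of the omitted correlation. Take $M=T=\eta=1$, $\w_0=(31,30)$ and $l^1(\w;\xi)=F(\w)+\langle\xi,\w\rangle$. Let $\xi=(0,2)$ with probability $2/3$ and $\xi=(0,-4)$ otherwise, so that $\E\xi=0$ and $\sigma^2=8$. Then $\g_0$ is $(31,32)$ or $(31,26)$, and $\w_1$ is $(31,-2)$ or $(0,30)$, respectively. Hence
\begin{equation*}
\E[F(\w_1)]=471\tfrac23,
\end{equation*}
whereas Eq.~\eqref{eq:bound} with $\theta=1$ gives $465\frac14+6=471\frac14$. Here the bias $\vb_0=\C_1[\g_0]-\g_0$ has $\E\langle\m_0,\vb_0\rangle=104/3$.

The second instance, in the spirit of~\cite{bez}, shows that $\zeta^2$ cannot be dropped from Corollary~\ref{cor:worker}. Take $M=2$, $\sigma=0$, $\w_0=(1,0)$ and the local losses $F(\w)\pm\langle(0,2),\w\rangle$. The local gradients $(1,\pm2)$ are compressed to $(0,\pm2)$ and cancel. Under Eq.~\eqref{eq:worker} the loss therefore stays at $1/2$, while the original bound is $\frac12(1-\eta/2)^T$.

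\section{Conclusion}

The convergence bound for adaptive Top-K follows from the projection property of Top-K and one use of Young's inequality. For compression of the averaged gradient, the constants of~\cite{ruan} are valid on all instances precisely when $\eta L\le1-1/M$. A factor between $M/(M+1)$ and $1$ repairs the bound for the other stepsizes up to $1/L$. We make no claim about the later results of~\cite{ruan} on the choice of schedule.

\section{Appendix}

Throughout, $a=\eta L$ and $\Delta_t=\E[F(\w_t)]-F^*$.

\subsection{Proof for Theorem~\ref{thm:main}}\label{app:main}

Let $\vc=\C_{k_t}[\g_t]$. This vector agrees with $\g_t$ on its support and contains the $k_t$ largest of the $d$ entries in magnitude, so
\begin{equation}\label{eq:topk}
\langle\g_t,\vc\rangle=\|\vc\|^2\ge\tfrac{k_t}{d}\|\g_t\|^2.
\end{equation}
We apply smoothness with $\nabla F(\w_t)=\g_t-\m_t$, and then Young's inequality $2\langle\m_t,\vc\rangle\le\frac{\|\vc\|^2}{1+Ma}+(1+Ma)\|\m_t\|^2$:
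\begin{equation}\label{eq:key}
\begin{aligned}
\tfrac2\eta[F(\w_{t+1})-F(\w_t)]
&\le-(2-a)\|\vc\|^2+2\langle\m_t,\vc\rangle\\
&\le-\tfrac{\theta k_t}{d}\|\g_t\|^2+(1+Ma)\|\m_t\|^2.
\end{aligned}
\end{equation}
In particular, every $\Delta_t$ is finite. By $k_t=k+n_t$ and Eq.~\eqref{eq:noise}, the expectation of the last line is at most
\begin{equation*}
-\tfrac{\theta k}d\E\|\nabla F(\w_t)\|^2-\tfrac{\theta n_t}d\E\|\g_t\|^2+\big(1-\tfrac{\theta k}d+Ma\big)\tfrac{\sigma^2}M.
\end{equation*}
The PL condition and $M\ge1$ now give
\begin{equation}\label{eq:rec}
\Delta_{t+1}\le B\Delta_t+\tfrac\eta2\big(1-\tfrac{\theta k}d+a\big)\sigma^2-\tfrac{\theta\eta n_t}{2d}\E\|\g_t\|^2.
\end{equation}
Since $\eta\mu\le1$, we have $B\ge0$. Multiplying by $B^{T-1-t}$ and summing over $0\le t<T$ yields Eq.~\eqref{eq:bound}.\hfill$\blacksquare$

\subsection{Proof for Theorem~\ref{thm:sharp}}

Here $a=\eta$, and we set $\theta=1$ and $\delta=k/d$. Define
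\begin{equation*}
\begin{aligned}
e_t={}&\tfrac2a(\Delta_{t+1}-\Delta_t)+\tfrac{k_t}d\E\|\g_t\|^2\\
&-\delta\,\E\|\m_t\|^2-(1-\delta+a)\sigma^2.
\end{aligned}
\end{equation*}
Since $\E\|\g_t\|^2=2\Delta_t+\E\|\m_t\|^2$, the left side of Eq.~\eqref{eq:rec} minus its right side is $ae_t/2$. It therefore suffices to make
\begin{equation*}
S=\sum_{t=0}^{T-1}B^{T-1-t}e_t>0.
\end{equation*}
We do so with rounds in which the noise makes Top-K select small entries of the true gradient.

\emph{Misleading rounds.} Fix $u\in(0,1)$ and integers $r,J\ge1$. Let $N$ be large, put $d=N^2$, and reserve $JrM$ disjoint blocks of $N$ coordinates. Call a state \emph{prepared} if its entries have magnitude $1-u$ in the blocks and $1-1/N$ outside them, except that one outside entry may be smaller.

From a prepared state, run $J$ rounds with $k_t=rM$. In each round, give each worker $r$ unused blocks. The worker independently draws a uniform coordinate from each of its blocks. Its noise is $Mu$ at the drawn coordinates, $-Mu/(N-1)$ on the rest of its blocks, and zero elsewhere, multiplied entrywise by the signs of $\w_t$. This noise is centered and has squared norm
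\begin{equation*}
\sigma^2:=rM^2u^2N/(N-1).
\end{equation*}
Moreover, $\|\m_t\|^2=\sigma^2/M$.

The drawn entries of $\g_t$ have magnitude $1$, and all others have magnitude less than $1$. Top-K thus selects the drawn entries, and their magnitudes in the iterate change from $1-u$ to $|1-u-a|<1$. Consequently,
\begin{equation*}
\tfrac2a(\Delta_{t+1}-\Delta_t)=rM(a-2+2u).
\end{equation*}
The blocks contain only $O(N)$ coordinates, so $\E\|\g_t\|^2/d\to1$ as $N\to\infty$. Suppose that $\delta\to\delta_0\in[0,1]$. Put $\beta=\delta_0+M(1-\delta_0+a)>1$ and choose $u=1/\beta$. In each of the $J$ rounds,
\begin{equation*}
e_t\to rM(a-1+2u-\beta u^2)=rM(a-1+1/\beta)=:e.
\end{equation*}

\emph{Case 1: $a^2>1-1/M$.} This includes $a=1$. Start at a prepared state and take $T=J=r=1$ and $K=M$. Then $\delta_0=0$ and $\beta=M(1+a)$, so $S\to e>0$.

\emph{Case 2: $1-1/M<a<1$.} We arrange $\delta_0=1$, which gives $\beta=1+Ma$ and again $e>0$. Fix $r\ge(au)^{-2}$, so that $\sigma^2\ge M^2/a^2$. Let $\w_0$ be a coordinate unit vector outside the blocks, and use three phases.
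\begin{enumerate}
\item Run $d^2$ noiseless rounds with $k_t=d$. The nonzero entry shrinks to $(1-a)^{d^2}$, which is less than $1-u$ for large $N$.
\item Run $d-1$ rounds with $k_t=1$ to fill the other entries, in nondecreasing order of their target magnitudes $x\in\{1-u,1-1/N\}$. In each round, only worker~$1$ has noise, equal to $\pm Mx/a$ with a fair sign at the entry being filled. Its variance is at most $\sigma^2$. That entry of $\g_t$ has magnitude $x/a>x$, so it is selected, and the iterate receives an entry of magnitude $x$.
\item The state is now prepared. Run the $J$ misleading rounds.
\end{enumerate}
With $K=\sum_tk_t$, we have $\delta\ge d^2/(d^2+d-1+J)\to1$, and so $B\to1-a$. In each round of the first two phases, the loss drops by at most $1/2$ and $\E\|\m_t\|^2\le\sigma^2\le2rM^2$. Hence $e_t\ge-C$ in those rounds, where $C=1/a+4rM^2$. It follows that
\begin{equation*}
\liminf_{N\to\infty}S\ge e-C(1-a)^J/a.
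\end{equation*}
Neither $e$ nor $C$ depends on $J$, so the right side is positive for large $J$.

\emph{Realization by sample losses.} Only finitely many states are reachable, and each state at which a gradient is drawn determines its round. This is trivial in Case~1. In Case~2, the round is read from the shrinking entry, the number of nonzero entries and the number of used blocks. Used blocks are recognizable because $0<|1-u-a|<1-u$ for $u=1/(1+Ma)$. For each such state $\x$, let $\xi_{\x}$ have the law prescribed for the noise of worker $i$ at $\x$. Take smooth functions $\phi_{\x}$ with disjoint supports, each equal to $1$ near $\x$, and set
\begin{equation*}
l^i(\w;\xi)=\tfrac12\|\w\|^2+\sum_{\x}\phi_{\x}(\w)\langle\xi_{\x},\w-\x\rangle.
\end{equation*}
Then $f^i(\w)=\frac12\|\w\|^2$, and the gradients at the iterates are the prescribed ones. Thus Assumptions~\ref{ass:1}--\ref{ass:3} hold.\hfill$\blacksquare$

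\subsection{Proof for Corollary~\ref{cor:general}}

For $\vc=\g_t+\vb_t$, the contraction property reads $2\langle\g_t,\vc\rangle-\|\vc\|^2\ge\frac{k_t}d\|\g_t\|^2$. By smoothness, the left side of Eq.~\eqref{eq:key} is at most $-\frac{k_t}d\|\g_t\|^2+R$, where
\begin{equation*}
R=2\langle\m_t,\vc\rangle-(1-a)\|\vc\|^2.
\end{equation*}
If $a\le1-1/M$, then $1-a\ge1/(1+Ma)$, and Young's inequality gives $R\le(1+Ma)\|\m_t\|^2$. For any $a\le1$, adding $(1-a)\|\vc-\m_t\|^2$ gives $R\le(1-a)\|\m_t\|^2+2a\langle\m_t,\vc\rangle$, so
\begin{equation*}
\E R\le(1+a)\E\|\m_t\|^2+2a\,\E\langle\m_t,\vb_t\rangle.
\end{equation*}
Under either hypothesis, the final bound in Eq.~\eqref{eq:key} therefore holds in expectation with $\theta=1$. The rest of Appendix~\ref{app:main} applies unchanged.\hfill$\blacksquare$

\subsection{Proof for Corollary~\ref{cor:worker}}

The smoothness bound $-2\langle\nabla F(\w_t),\vc\rangle+a\|\vc\|^2$ is convex in $\vc$. Its value at $\frac1M\sum_i\C_{k_t}[\g_t^i]$ is thus at most the average of its values at the vectors $\C_{k_t}[\g_t^i]$. Put $\m_t^i=\g_t^i-\nabla F(\w_t)$. The calculation in Eq.~\eqref{eq:key}, with weight $1+a$ in Young's inequality, bounds the $i$th value by
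\begin{equation*}
-\tfrac{\theta k_t}d\|\g_t^i\|^2+(1+a)\|\m_t^i\|^2,
\end{equation*}
where $\theta=2-a-\frac1{1+a}=1-\frac{a^2}{1+a}$. Let $v=\frac1M\sum_i\E\|\m_t^i\|^2$. By Assumption~\ref{ass:3},
\begin{equation*}
\frac1M\sum_i\E\|\g_t^i\|^2=\E\|\nabla F(\w_t)\|^2+v,\qquad v\le\sigma^2+\zeta^2.
\end{equation*}
These relations replace Eq.~\eqref{eq:noise}, and the proof ends as in Appendix~\ref{app:main} with $M=1$.\hfill$\blacksquare$

\end{document}
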